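# Compensating an Uncertain Input Gain without Cancelling the Drift: MIMO Nonlinear Systems in Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether output feedback can correct an uncertain input gain matrix while leaving the drift of the plant untouched. We consider square nonlinear systems in normal form whose gain stays within relative distance $\mu<1$ of an invertible nominal gain. The gain may vary arbitrarily fast, and the nominal gain may depend on the unmeasured internal state. We construct a pulsed inner loop under which, on compact sets and finite time intervals, the plant follows the same plant with identity gain. For measurement noise of size $\delta$ and largest relative degree $r$, the error is $O(\delta^{1/(r+1)})$. A single-input example shows that this exponent cannot be improved. It follows that minimum phase is not needed: the uncertain plant is semi-globally practically stabilizable, with tolerance to small noise, whenever the identity-gain plant is. For real-analytic drifts we give a necessary and sufficient condition for such stabilization. The equivalence is semi-global if the nominal gain is independent of the internal state, and local for every nominal gain if $\mu>0$.

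## I. Introduction

The effect of an actuator is rarely known exactly. A common remedy is an inner loop, such as a disturbance observer or an extended high-gain observer, which estimates the total deviation from a nominal model and subtracts it [1]–[4]. Such a loop does not distinguish a gain error from the action of the internal state. It removes both, and the internal state disappears from the output. This is why these designs assume stable zero dynamics.

Ha and Back [5] study the case in which the input gain $G$ is the only uncertainty. They admit a nonlinear nominal gain $\bar G(z,x)$ with $\|I-G\bar G^{-1}\|\le\mu<1$, in order to retain useful nonlinearities. Their controller nevertheless replaces the drift $F(z,x)$ by its value on a copy $\bar z$ of the internal state $z$, and they assume input-to-state stable (ISS) zero dynamics. Their setting suggests a question that does not arise for additive disturbances: *can the gain alone be corrected, with the true drift left in place, and at what price?*

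The closest earlier results concern non-minimum phase plants. For unstable non-minimum phase linear plants, linear time-invariant controllers have a finite gain margin [6], which periodic controllers can enlarge when the unknown gain is constant [7]. The nonlinear designs in [8], [9] assume a stabilizer for an auxiliary system whose output is the drift term, and [9] admits an uncertain scalar control coefficient. The design in [10] uses a known model that is linear in $z$, and [11] uses a known high-frequency gain. For exactly known systems, stabilization by first testing and then steering is developed in [12]–[14]. To our knowledge, no earlier result handles unstable zero dynamics together with a matrix gain that varies arbitrarily fast, for every $\mu<1$.

We make three contributions. Firstly, we answer the question with an inner loop that reads the drift while the input is off and learns a working gain matrix from its own pulses. It requires bounds on the plant but no model. Secondly, we show on a scalar-input plant that any accurate loop must nearly switch the input off, and that our noise exponent is optimal. Finally, we transfer stabilizability from the identity-gain plant to the uncertain plant, and characterize it for analytic drifts in the two cases named in the abstract. We also show that the controller of [5] can fail when $\bar G$ depends on $z$, and that the present controller solves the problem posed there.

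Section II states the problem. Section III contains the controller, the theorems and their proofs. Section IV gives three examples, and Section V concludes.

**Notation:** $[x;y]$ is the stacked vector. $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $e_0=0$. $L_fh$ is a Lie derivative, and $\mathrm{Rot}(\alpha)$ is the planar rotation by $\alpha$. Functions of class $\mathcal{KL}$ are taken to be continuous.

## II. Problem Formulation

Consider the system
$$
\dot z=F_0(z,x),\qquad \dot x=Ax+B\big(F(z,x)+G(z,x,t)u\big),\qquad y=Cx, \tag{1}
$$
where $u,y\in\mathbb R^m$ and $F_0,F$ are smooth. The triple $(A,B,C)$ consists of $m$ integrator chains of lengths $\nu_1,\dots,\nu_m$. Thus $x_{ij}=y_i^{(j-1)}$ for $1\le j\le\nu_i$, and
$$
B^\top\dot x=F+Gu. \tag{2}
$$
Put $r=\max_i\nu_i$ and $\chi=[z;x]\in\mathbb R^n$. We write (1) as $\dot\chi=f(\chi)+\mathsf BGu$ with $\mathsf B=[0;B]$.

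**Assumption 1.** A smooth, everywhere invertible matrix function $\bar G(\chi)$ and a number $\mu\in[0,1)$ are given, and
$$
\|I-G(\chi,t)\bar G^{-1}(\chi)\|\le\mu\quad\text{for all }\chi,t .
$$
The gain $G$ is measurable in $t$ and locally Lipschitz in $\chi$, uniformly on bounded time intervals. Every such $G$ is called *admissible*. ◇

This is the gain bound of [5]. Nothing is assumed about $\partial G/\partial t$ or about the zero dynamics.

The measurement is a measurable signal $\tilde y$ with $\|\tilde y(t)-y(t)\|\le\delta$ for all $t$. A *controller* is a causal map from $\tilde y$ to measurable inputs with values in some bounded set. We require that the closed loop have a solution which continues as long as $\chi$ stays bounded.

The reference for our design is the *identity-gain plant*
$$
\dot\chi=f(\chi)+\mathsf Bv,\qquad y=Cx. \tag{3}
$$
Its solution from $p$ is denoted by $\varphi(t;p,v)$. The first objective is to make $\int(Gu-v)\,dt$ small for a given command $v$, so that (1) moves like (3). The second objective is stabilization in the following sense.

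**Definition 1.** The plant (1) is *stabilizable with radius* $R_0\in(0,\infty]$ if there is $\beta\in\mathcal{KL}$ with the following property. For all $R\in(0,R_0)$ and $\epsilon>0$, there are a controller and a noise level $\delta>0$ such that every closed-loop solution with admissible $G$ and $\|\chi(0)\|\le R$ satisfies
$$
\|\chi(t)\|\le\beta(\|\chi(0)\|,t)+\epsilon \tag{4}
$$
on its interval of definition. We say *semi-globally stabilizable* if $R_0=\infty$, and *locally stabilizable* if some $R_0>0$ works. The same terms apply to (3). ◇

Let $f_j=f+\mathsf Be_j$ for $0\le j\le m$. Let $\mathcal O$ be the set of all functions $L_{f_{j_1}}\cdots L_{f_{j_k}}y_i$ with $k\ge0$. It contains the components of $x$ and of $F$. Two states are *equivalent*, written $p\sim q$, if $h(p)=h(q)$ for all $h\in\mathcal O$. The next condition says that equivalent states can be steered by a common input. It is a uniform, practical form of a condition of Sontag [12], and it involves neither $\bar G$ nor $\mu$.

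**Condition S** (with radius $R_0$). There is $\beta\in\mathcal{KL}$ such that, for every compact set $E\subset\{\|\chi\|<R_0\}$ of mutually equivalent states and all $T,\epsilon>0$, some bounded measurable input $v$ gives
$$
\|\varphi(t;p,v)\|\le\beta(\|p\|,t)+\epsilon\quad\text{for all }p\in E,\ t\in[0,T].\qquad ◇
$$

## III. Main Result

We first describe the inner loop and state the results. The proofs follow in separate subsections.

### A. Proposed Controller

Fix a closed ball $\Omega\subset\mathbb R^n$ and a bound $\bar v>0$ on the command. Choose $b,\gamma>0$ such that
$$
\|\bar G(\chi)\|_F\le b,\qquad (1-\mu)\|\bar G(\chi)d\|^2\ge2\gamma\qquad(\chi\in\Omega,\ \|d\|=1),
$$
and set
$$
\theta=\frac{\gamma}{2b},\qquad \eta=\frac{\gamma}{8b^2},\qquad \sigma_*=\frac{4b^2}{\theta},\qquad \rho=\frac{4(r+1)\bar v}{\theta}.
$$
For a step $\tau\in(0,1]$, let $t_k=r\tau+k(r+1)\tau$ for $k\ge0$. We call $[t_k,t_{k+1}]$ the $k$th *frame*. The input is
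$$
u(t)=\rho d_k\quad\text{on }[t_k,t_k+\tau),\qquad u(t)=0\quad\text{elsewhere}. \tag{5}
$$
Each pulse is therefore preceded by a pause of length $r\tau$.

The loop stores a vector $\sigma_k\in\mathbb R^m$ and a matrix $W_k\in\mathbb R^{m\times m}$, starting from $\sigma_0=0$ and $W_0=0$. It repeats three steps.

*Step 1: read the drift.* At $t_k$, let $\pi_i$ be the polynomial of degree at most $\nu_i$ that interpolates $\tilde y_i$ at the times $t_k-j\tau$, $0\le j\le\nu_i$. Define
$$
(\hat x_k)_{ij}=\pi_i^{(j-1)}(t_k),\qquad (\hat F_k)_i=\pi_i^{(\nu_i)}(t_k).
$$

*Step 2: choose the pulse.* If $\|\sigma_k\|<\sigma_*$, the frame is *idle*, and $d_k$ may be any vector of norm at most one. The default is $d_k=0$. Otherwise the frame is *active*, and $d_k$ is a unit vector such that
$$
W_kd_k=-\lambda_k\frac{\sigma_k}{\|\sigma_k\|}\quad\text{for some }\lambda_k\ge0. \tag{6}
$$
If $W_k$ is invertible, normalize $-W_k^{-1}\sigma_k$. If it is singular, take a unit vector in its kernel.

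*Step 3: evaluate the pulse.* At $t_{k+1}$, compute
$$
g_k=\frac{B^\top(\hat x_{k+1}-\hat x_k)-(r+1)\tau\hat F_k}{\rho\tau},\qquad
v_k=\frac1{\rho\tau}\int_{t_k}^{t_{k+1}}v\,dt,
$$
and put $\sigma_{k+1}=\sigma_k+g_k-v_k$. An active frame is a *miss* if $\sigma_k^\top g_k>-\theta\|\sigma_k\|$. Set
$$
W_{k+1}=\Pi\big(W_k+\eta g_kd_k^\top\big)\ \text{ after a miss},\qquad W_{k+1}=W_k\ \text{ otherwise},
$$
where $\Pi$ is the nearest-point projection onto the Frobenius ball of radius $b$.

**Remark 1.** The vector $\rho\tau\sigma_k$ estimates the impulse delivered minus the impulse requested, as in a sigma-delta modulator. Reading an offset while the input is off is the idea of auto-zeroing in amplifiers [15]. The update of $W_k$ is a perceptron rule, and Lemma 2 adapts the classical argument of [16]. The nominal gain appears in that argument as a comparison matrix. The loop never evaluates it, so it needs no estimate of $z$. ◇

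**Theorem 1.** Under Assumption 1 there are $c,\tau^*>0$ with the following property. Let $\tau\le\tau^*$ and $\delta\le\tau^{r+1}$. Let $G$ be admissible, and let $v$ be measurable with $\|v\|\le\bar v$. If $\chi$ stays in $\Omega$ on $[0,t]$, then for all $s\in[0,t]$ and $t_k\le t$,
$$
\Big\|\int_s^t(Gu-v)\,dt'\Big\|\le c\tau(1+t-s), \tag{7}
$$
$$
\|\hat x_k-x(t_k)\|+\|\hat F_k-F(\chi(t_k))\|\le c\tau. \tag{8}
$$
The amplitude bound $\rho$ is independent of $\tau$. With the default choice in idle frames,
$$
\int_0^t\|u\|\,dt'\le\frac2\theta\int_0^t\|v\|\,dt'+c\tau(1+t).\qquad □ \tag{9}
$$

Let $\chi^\circ$ solve (3) with the same $v$ and with $\chi^\circ(s)=\chi(s)$. Let $L$ be a Lipschitz constant of $f$ on $\Omega$. While both solutions remain in $\Omega$, (7) and Gronwall's inequality give
$$
\|\chi(t)-\chi^\circ(t)\|\le c\tau(1+T)e^{LT},\qquad s\le t\le s+T. \tag{10}
$$
For small $\delta$, the choice $\tau=\delta^{1/(r+1)}$ yields errors of order $\delta^{1/(r+1)}$. This order is optimal even when the drift is constant in time.

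**Theorem 2.** Let $0<\mu<1$, and consider the scalar-input plant
$$
\dot z=0,\qquad y^{(r)}=z+G(t)u,\qquad |G(t)-1|\le\mu,
$$
with $x(0)=0$, $|z|\le1$ and command $v\equiv1$. Suppose that a controller guarantees
$$
\Big|\int_0^t(Gu-1)\,dt'\Big|\le\epsilon,\qquad 0\le t\le1,
$$
for some $\epsilon>0$, all such $z$, all such measurable $G$, and all noise of level $\delta\ge0$. Then:

(a) $\epsilon\ge c_r\min\{\mu,\delta^{1/(r+1)}\}$, where $c_r>0$ depends only on $r$.

(b) If $\epsilon<1/2$, the input in the noise-free run with $z=0$ and $G=1$ satisfies $\operatorname{ess\,inf}_{[0,1]}|u|\le2\epsilon/\mu$. □

In the run of part (b), the input $u\equiv1$ would be exact. An accurate controller must nevertheless bring $u$ close to zero.

**Theorem 3.** Let Assumption 1 hold.

(a) Suppose that (3) is stabilizable with radius $R_0$, or that Condition S holds with radius $R_0$. Then (1) is stabilizable with radius $R_0$ and the same $\beta$.

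(b) Let $F_0,F$ be real analytic, and let $\bar G$ be independent of $z$. Then (1) is stabilizable with radius $R_0$ if and only if Condition S holds with radius $R_0$.

(c) Let $F_0,F$ be real analytic, and let $\mu>0$. For every $\bar G$, (1) is locally stabilizable if and only if Condition S holds with some positive radius. □

**Corollary 1.** Under Assumption 1, (1) is semi-globally stabilizable in each of the following cases.

(i) $F_0,F$ are real analytic and $F(0,0)=0$. A locally Lipschitz state feedback $U_r$ globally asymptotically stabilizes the origin when $G=\bar G$. For some $\beta_z\in\mathcal{KL}$ and $\gamma_z\in\mathcal K$, the solutions of (3) satisfy
$$
\|z(t)\|\le\beta_z(\|z(s)\|,t-s)+\gamma_z\Big(\sup_{[s,t]}\big\|[x;F(z,x)]\big\|\Big),\qquad s\le t. \tag{11}
$$

(ii) The system $\dot z=F_0(z,x)$ is ISS with respect to $x$. □

Inequality (11) is input-output-to-state stability [17], with input $x$ and output $F$. It is a detectability condition and permits unstable zero dynamics. Case (ii) is the setting of [5].

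### B. Analysis of the inner loop

Here $\chi$ is assumed to stay in $\Omega$. The constants in $O(\cdot)$ are independent of $\tau$, $k$, $G$, $v$, the initial state and the noise. Note that $\dot\chi=O(1)$. Put $\Gamma_k=\bar G(\chi(t_k))$.

**Lemma 1.** We have $\hat x_k-x(t_k)=O(\tau^2)$, $\hat F_k-F(\chi(t_k))=O(\tau)$, and
$$
g_k=\frac1\tau\int_{t_k}^{t_k+\tau}Gd_k\,dt+O(\tau). \tag{12}
$$
For small $\tau$, every frame has $\|g_k\|\le2b$, and every active frame has $(\Gamma_kd_k)^\top g_k\ge\gamma$. ◇

*Proof.* During the pause before $t_k$, the signal $y_i^{(\nu_i)}=F_i(\chi)$ is Lipschitz in time. Let $P_i$ be the left Taylor polynomial of $y_i$ at $t_k$, of degree $\nu_i$. Since $\delta\le\tau^{\nu_i+1}$, the difference $\pi_i-P_i$ is $O(\tau^{\nu_i+1})$ at the interpolation nodes. These nodes are fixed in the variable $(t-t_k)/\tau$. Hence the $j$th derivative of $\pi_i-P_i$ at $t_k$ is $O(\tau^{\nu_i+1-j})$, which proves the first two estimates. Integrating (2) over the frame then gives (12).

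Assumption 1 implies $\|G\|\le(1+\mu)b<2b$. For a unit vector $d$, it also implies
$$
(\bar Gd)^\top Gd\ge(1-\mu)\|\bar Gd\|^2\ge2\gamma .
$$
During the pulse, $\bar G(\chi(t))=\Gamma_k+O(\tau)$. The last two claims now follow from (12). ∎

**Lemma 2.** For small $\tau$, we have $\sigma_k=O(1)$. ◇

*Proof.* Let $\kappa=(4b+\theta)/(\eta\gamma)$ and
$$
V_k=\|\sigma_k\|+\kappa\|W_k-\Gamma_k\|_F^2 .
$$
In an active frame that is not a miss, $W_{k+1}=W_k$ and
$$
\|\sigma_k+g_k\|\le\|\sigma_k\|+\frac{\sigma_k^\top g_k}{\|\sigma_k\|}+\frac{\|g_k\|^2}{2\|\sigma_k\|}\le\|\sigma_k\|-\frac\theta2 .
$$

In a miss, (6) and $\lambda_k\le\|W_k\|_F\le b$ give $(W_kd_k)^\top g_k\le b\theta=\gamma/2$. The projection $\Pi$ does not increase the distance to $\Gamma_k$. By Lemma 1,
$$
\|W_{k+1}-\Gamma_k\|_F^2-\|W_k-\Gamma_k\|_F^2\le2\eta\,(W_kd_k-\Gamma_kd_k)^\top g_k+4b^2\eta^2\le-\frac{\eta\gamma}2 .
$$
After multiplication by $\kappa$, this decrease is at least $2b+\theta/2$. On the other hand, $\|\sigma_k+g_k\|\le\|\sigma_k\|+2b$.

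Replacing $\Gamma_k$ by $\Gamma_{k+1}$ changes the squared distance by $O(\tau)$. Thus every active frame satisfies
$$
V_{k+1}-V_k\le-\frac\theta2+\|v_k\|+O(\tau). \tag{13}
$$
The choice of $\rho$ gives $\|v_k\|\le\theta/4$, so $V_{k+1}\le V_k$ for small $\tau$.

After an idle frame, $V_{k+1}\le\sigma_*+2b+\theta/4+4\kappa b^2$. The same bound holds for $V_0$. By induction it holds for every $k$. ∎

*Proof of Theorem 1.* Lemma 1 gives (8). By (12),
$$
\int_{t_k}^{t_{k+1}}(Gu-v)\,dt=\rho\tau(\sigma_{k+1}-\sigma_k)+O(\tau^2).
$$
Sum over the frames contained in $[s,t]$, of which there are at most $(t-s)/\tau$. The first terms telescope to $O(\tau)$ by Lemma 2. The rest of $[s,t]$ has length $O(\tau)$ and the integrand is bounded. This proves (7).

With the default choice, an idle frame has $g_k=O(\tau)$, and hence $V_{k+1}-V_k\le\|v_k\|+O(\tau)$. Let $N_a$ be the number of active frames contained in $[0,t]$. Summing this inequality and (13) gives
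$$
\frac\theta2N_a\le V_0+\sum_k\|v_k\|+O(t).
$$
Multiplication by $2\rho\tau/\theta$ gives (9), since an unfinished frame contributes only $O(\tau)$. ∎

### C. Limits of drift-preserving compensation

The exponent $1/(r+1)$ is familiar from numerical differentiation [18], where it is caused by variation of the highest derivative. In Theorem 2 the drift is constant, and it is the variation of the gain that hides it.

*Proof of Theorem 2.* Let $u$ and $y$ belong to the noise-free run with $z=0$ and $G=1$.

(b) Suppose that $\ell=\operatorname{ess\,inf}_{[0,1]}|u|>0$, and put $a=\min\{1,\mu\ell\}$. The data $z=a$ and $G=1-a/u$ are allowed and produce the same output under $u$. They therefore define another closed-loop run. The two values of $\int_0^1(Gu-1)\,dt$ differ by $a$, so $a\le2\epsilon<1$. Hence $\mu\ell\le2\epsilon$.

(a) By equivalence of norms, there is $k_r\ge1$ such that
$$
|P(0)|+|P(1)|+\int_0^1|P'|\le k_r\int_0^1|P|
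$$
for all polynomials $P$ of degree less than $r$. We may assume that $2k_r\epsilon\le1$ and $6\epsilon\le\mu$, since otherwise the claim holds. Put $a=3\epsilon$. Divide $[0,1]$ into equal intervals of length $\Lambda\in[2k_r\epsilon,4k_r\epsilon]$.

Define
$$
M(t)=\max_{0\le s\le t}\int_0^su\,dt' .
$$
This function is absolutely continuous, with $0\le\dot M\le|u|$ almost everywhere and $|M(t)-t|\le\epsilon$. On each interval $J$ of the partition, integration by parts gives
$$
\int_J|P|\dot M\,dt\ge\Big(1-\frac{k_r\epsilon}{\Lambda}\Big)\int_J|P|\,dt\ge\frac12\int_J|P|\,dt\qquad(\deg P<r).
$$
Thus $P\mapsto a\int_JP\,dt$ has norm at most $2a$ on this polynomial subspace of $L^1(J,\dot M\,dt)$. By the Hahn–Banach theorem, there is a measurable $\Delta$ with $|\Delta|\le2a\le\mu$ such that
$$
\int_JP\,(a-\Delta\dot M)\,dt=0\quad\text{for every }J\text{ and every }P\text{ with }\deg P<r. \tag{14}
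$$

Let $w^{(r)}=a-\Delta\dot M$ with zero initial data. By (14), the functions $w,\dots,w^{(r-1)}$ vanish at every partition point. Therefore
$$
|w|\le\Lambda^{r-1}\big(a\Lambda+2a(\Lambda+2\epsilon)\big)\le5a\Lambda^r\le15(4k_r)^r\epsilon^{r+1}.
$$

Now take $z=a$ and $G=1-\Delta\dot M/u$, with $G=1$ where $u=0$. These data are allowed, and under $u$ they produce the output $y+w$. If $15(4k_r)^r\epsilon^{r+1}\le\delta$, the noise $-w$ makes this a closed-loop run. But (14) with $P=1$ gives
$$
\int_0^1(Gu-1)\,dt=\int_0^1(u-1)\,dt-a\le-2\epsilon,
$$
contrary to the hypothesis. Hence $15(4k_r)^r\epsilon^{r+1}>\delta$. ∎

### D. Stability analysis

The next two lemmas are standard in the theory of universal inputs [19]. We include proofs of the forms needed here. An input *separates* a pair $(p,q)$ if both solutions of (3) exist for its duration and their outputs differ at some time.

**Lemma 3.** For every compact set of inequivalent pairs, there are arbitrarily short inputs, bounded by one, that separate all pairs in the set. ◇

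*Proof.* Call a compact set of pairs *good* if the conclusion holds for it. All inputs below are short enough for the solutions to exist.

Suppose that $Q_1$ is good and that $w$ separates a compact set $Q_2$. Then $w$ separates a neighborhood of $Q_2$. Consequently, a sufficiently short input separating $Q_1$, followed by $w$, separates $Q_1\cup Q_2$. In particular, finite unions of good sets are good.

Write $Dh(p,q)=h(p)-h(q)$. By compactness, it suffices to treat a compact set $Q$ on which $Dh\ne0$ for a single $h\in\mathcal O$. We use induction on the number of Lie derivatives in $h$. If there are none, the outputs differ initially.

Otherwise write $h=L_{f_j}h'$. Let $\Psi_s$ apply the flow of $f_j$ to both members of a pair. For all small $s>0$,
$$
Dh'\circ\Psi_s-Dh'=s\,Dh+O(s^2)\ne0\quad\text{on }Q.
$$
Cover $Q$ by the compact sets
$$
Q_1=Q\cap\{|Dh'|\ge|Dh'\circ\Psi_s|\},\qquad Q_2=Q\cap\{|Dh'|\le|Dh'\circ\Psi_s|\}.
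$$
The function $Dh'$ does not vanish on $Q_1$ or on $\Psi_s(Q_2)$, so both sets are good. Hence $Q_2$ is separated by applying $e_j$ for time $s$ and then an arbitrarily short input. The concatenation above now separates $Q$ in time less than $2s$. ∎

**Lemma 4.** If $F_0,F$ are real analytic and $p\sim q$, then $\varphi(t;p,v)\sim\varphi(t;q,v)$ for every bounded measurable $v$, as long as both solutions exist. ◇

*Proof.* For constant $v$, the field $f+\mathsf Bv$ is a linear combination of $f_0,\dots,f_m$. For $h\in\mathcal O$, the analytic function $h(\varphi(t;p,v))-h(\varphi(t;q,v))$ therefore has zero Taylor series at $t=0$, and so it vanishes. Concatenation gives the claim for piecewise constant inputs. Approximation in $L^1$ by uniformly bounded piecewise constant inputs gives the general case. ∎

**Lemma 5.** Assume either hypothesis of Theorem 3(a). For all $R\in(0,R_0)$ and $\epsilon,T>0$, there are a controller for (3) and a positive noise level for which (4) holds on $[0,T]$ whenever $\|\chi(0)\|\le R$. ◇

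*Proof.* Only the case of Condition S needs an argument. Let $K=\{\|\chi\|\le R\}$. For $p\in K$, the set $E_p=\{q\in K:q\sim p\}$ is compact. Condition S and continuous dependence give an input $v_p$ and $\varrho_p\in(0,1)$ such that
$$
\|\varphi(t;q,v_p)\|\le\beta(\|q\|,t)+\epsilon/2\qquad\big(0\le t\le T,\ \operatorname{dist}(q,E_p)\le2\varrho_p\big). \tag{15}
$$

Put $Z_p=\{q\in K:\operatorname{dist}(q,E_p)\ge\varrho_p\}$. The relation $\sim$ is closed and $Z_p$ is compact. Hence $p$ has a compact neighborhood $N_p$ in $K$ none of whose points is equivalent to a point of $Z_p$. Select a finite cover $N_1,\dots,N_l$ of $K$, with associated $Z_i,v_i,\varrho_i$.

Lemma 3 gives an input $w$, of arbitrarily short duration $t_w$, that separates $\bigcup_iN_i\times Z_i$. By compactness, there is $\delta>0$ such that the outputs of every such pair differ by more than $2\delta$ at some time in $[0,t_w]$.

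The controller first applies $w$. It then selects the least $i$ for which some point of $N_i$ produces an output within $\delta$ of $\tilde y$ on $[0,t_w]$, taking $i=1$ if there is none. Afterwards it applies $v_i(t-t_w)$.

For noise of level $\delta$, the true initial state $q$ qualifies for some index. For the selected index, separation implies $q\notin Z_i$. During the test the state moves by $O(t_w)$, which is less than $\min_i\varrho_i$ for small $t_w$. Thus (15) applies to $\chi(t_w)$.

Finally, Condition S at $t=0$ implies $\beta(s,0)\ge s$ for $s\le R$, and $\beta$ is uniformly continuous on $[0,R+1]\times[0,T]$. Hence (4) holds both during and after the test if $t_w$ was chosen small enough. ∎

*Proof of Theorem 3.* (a) Given $R$ and $\epsilon$, choose $\epsilon'\in(0,\min\{1,R/3\}]$ and $T>0$ such that
$$
\beta(3\epsilon',0)+2\epsilon'\le\epsilon,\qquad \beta(R,T)\le\epsilon'.
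$$
Let $\mathcal C$ and $\delta'$ be the controller and noise level of Lemma 5 for $(R,\epsilon',T)$, and let $\bar v$ bound its output. Design the inner loop on $\Omega=\{\|\chi\|\le\beta(R,0)+3\}$. Put $\epsilon''=\min\{\epsilon',\delta'/2\}$, and choose $\tau\le\tau^*$ and $\delta$ so that
$$
c\tau(1+T)e^{LT}<\epsilon'',\qquad \delta=\min\{\tau^{r+1},\delta'/2\}.
$$
Let $\mathcal C$ generate $v$, and restart it at each multiple of $T$. The inner loop runs without restarts. The closed loop is well posed because each pulse is determined by data already available.

Suppose that $\chi$ has stayed in $\Omega$ up to time $jT$ and that $\|\chi(jT)\|\le R$. Let $\chi^\circ$ solve (3) from $\chi(jT)$ with the same $v$. As long as $\|\chi-\chi^\circ\|\le\epsilon''$, the signal $\tilde y$ is within $\delta'$ of the output of $\chi^\circ$. Thus $\chi^\circ$ is a closed-loop solution for $\mathcal C$ and obeys Lemma 5. Both solutions then lie in the interior of $\Omega$, and (10) makes the inequality $\|\chi-\chi^\circ\|\le\epsilon''$ strict. By continuation,
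$$
\|\chi(t)\|\le\beta(\|\chi(jT)\|,t-jT)+2\epsilon'\qquad\text{on }[jT,(j+1)T].
$$
In particular, $\|\chi((j+1)T)\|\le3\epsilon'\le R$. Induction gives (4) on $[0,T]$ and $\|\chi(t)\|\le\epsilon$ for $t\ge T$.

(b) Sufficiency is part (a). For necessity, let $E,T,\epsilon$ be as in Condition S. Take a controller achieving (4) on a ball containing $E$. Run it from one point of $E$, with $G=\bar G(x)$ and no noise, and put $v=\bar G(x)u$.

By Lemma 4, the solutions $\varphi(t;p,v)$, $p\in E$, share the same $x$-component. Each is therefore a closed-loop solution of (1) with the same $u$. Each obeys (4), which also excludes finite escape. This is Condition S.

(c) Again only necessity remains. Since $\mu>0$, there is $\varrho>0$ such that $\|I-\bar G(0)\bar G^{-1}(\chi)\|\le\mu$ for $\|\chi\|\le2\varrho$. Take a smooth $\psi$ with values in $[0,1]$, equal to one for $\|\chi\|\le\varrho$ and to zero for $\|\chi\|\ge2\varrho$. The gain
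$$
G=\psi\,\bar G(0)+(1-\psi)\bar G
$$
is admissible and is constant on the ball of radius $\varrho$.

Choose $R_1>0$ smaller than both $\varrho$ and the stabilization radius, with $\beta(R_1,0)<\varrho/2$. It suffices to consider $\epsilon<\varrho/2$. For $E\subset\{\|\chi\|<R_1\}$, the argument of (b) applies with $v=\bar G(0)u$ as long as the solutions stay in the ball of radius $\varrho$. By (4), they never reach its boundary. Thus Condition S holds with radius $R_1$. ∎

We need one more elementary fact. Let $H$ be Hurwitz, and suppose that the integral of $\omega$ over every interval of length at most one is $O(\tau)$. Integration by parts on successive unit intervals gives
$$
\int_0^te^{H(t-s)}\omega(s)\,ds=O(\tau)\quad\text{uniformly in }t. \tag{16}
$$

*Proof of Corollary 1.* (i) Let $E$ be a compact set of equivalent states, and let $p_*\in E$ have least norm. Take $v=\bar GU_r$ along the nominal closed-loop solution from $p_*$. By Lemma 4, the solution from any $p\in E$ has the same signals $x$ and $F$. Hence $\|[x;F]\|\le\beta_1(\|p\|,t)$, where $\beta_1\in\mathcal{KL}$ is independent of $E$. Applying (11) on $[0,t/2]$ and $[t/2,t]$ yields
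$$
\|z(t)\|\le\beta_z\Big(\beta_z(\|p\|,0)+\gamma_z\big(\beta_1(\|p\|,0)\big),\tfrac t2\Big)+\gamma_z\big(\beta_1(\|p\|,\tfrac t2)\big). \tag{17}
$$
This excludes finite escape and proves Condition S with $R_0=\infty$.

(ii) ISS means that (11) holds with $\|x\|$ in place of $\|[x;F]\|$. Choose a matrix $K$ and $M,\lambda>0$ with $\|e^{(A-BK)t}\|\le Me^{-\lambda t}$. Let the interior of $\Omega$ contain all states with
$$
\|x\|\le MR+1,\qquad \|z\|\le\beta_z(R,0)+\gamma_z(MR+1),
$$
and put $\bar v=1+\max_\Omega\|F+Kx\|$. Set $v=0$ before $t_0$. On $[t_k,t_{k+1})$, use $v=-\hat F_k-K\hat x_k$, saturated at norm $\bar v$.

While $\chi\in\Omega$, the saturation is inactive for small $\tau$, and
$$
\dot x=(A-BK)x+B\big[(Gu-v)+(v+F+Kx)\big].
$$
By (7), (8) and (16), $\|x(t)\|\le Me^{-\lambda t}\|x(0)\|+O(\tau)$. Together with ISS, this keeps $\chi$ inside $\Omega$.

Now repeat (17), using $\alpha(s+s')\le\alpha(2s)+\alpha(2s')$ for $\alpha\in\mathcal K$ to separate the $O(\tau)$ terms. The result is (4), with $\beta$ independent of $R$ and a remainder that tends to zero with $\tau$. ∎

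## IV. Examples

### A. An unstable internal state that rotates the input

Let $x,u\in\mathbb R^2$, $y=x$, and
$$
\dot z=z+x_1,\qquad \dot x=[z^2;0]+(I+\Delta(t))\,\mathrm{Rot}(z)u,\qquad\|\Delta(t)\|\le\mu .
$$
The zero dynamics is unstable and the linearization is undetectable. The nominal gain runs through all rotations, so no constant matrix can replace it in Assumption 1.

The feedback $U_r=-\mathrm{Rot}(-z)[z^2+4z+3x_1;\,x_2]$ makes the nominal closed loop linear, with all poles at $-1$. Inequality (11) holds because $|z|=\|F\|^{1/2}$. By Corollary 1(i), the plant is semi-globally stabilizable for every $\mu<1$.

### B. A copy of the zero dynamics can give the wrong input direction

The proof of Lemma 3 in [5] applies the gain bound to $G(z,x,t)\bar G^{-1}(\bar z,x)$. The assumption there covers only $\bar z=z$. This distinction disappears when $\bar G$ is independent of $z$. In general it matters, and Theorem 1 of [5], as stated in the arXiv version, fails.

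Take $x,u\in\mathbb R^2$, $y=x$, and
$$
\dot z=-z,\qquad \dot x=[x_1^2;0]+\mathrm{Rot}(\vartheta(z))u,
$$
where $\vartheta$ is smooth, $\vartheta(0)=0$, and $\vartheta(z)=\pi$ for $z\ge1$. Let $\bar G=G$ and $U_r=-\bar G^{-1}(F+x)$. All three assumptions of [5] hold.

If $\bar z(0)=0$, the copy stays at zero and $\bar G(\bar z)=I$. The first channel of the controller in [5] is then
$$
\dot q_1=\alpha(x_1-q_1),\qquad \dot p_1=\alpha(u_1-p_1),
$$
$$
w_1=p_1-\dot q_1+\phi_1(q)^2,\qquad u_1=\Phi_1(w)-\phi_1(q)^2-\phi_1(q),
$$
where $\alpha>0$ is the filter bandwidth. Let $\phi,\Phi$ be the usual smooth componentwise or radial saturations, of any levels.

Start from $z(0)=3$, $x(0)=[2;0]$ and $p(0)=q(0)=0$. Then $G=-I$ on $[0,1]$. With $\xi=p_1-\dot q_1$,
$$
\dot x_1=x_1^2-u_1,\qquad \dot\xi=\alpha(-\xi+2u_1-x_1^2),\qquad \xi(0)=-2\alpha .
$$
As long as $x_1>0$ and $\xi<0$, we have $q_1\ge0$ and $\Phi_1(w)\le\max\{w_1,0\}\le\phi_1(q)^2$. Hence $u_1\le0$. It follows that $\dot x_1\ge x_1^2$ and $\xi(t)\le-2\alpha e^{-\alpha t}$, so both sign conditions persist.

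The solution therefore escapes by time $1/2$, for every bandwidth and all saturation levels. Corollary 1(ii) does apply to this plant.

### C. When only the gain reveals the internal state

The reference in Theorem 3 is the identity-gain plant. It cannot be replaced by the nominal plant with $G=\bar G$. To see this, consider
$$
\dot z=z+x,\qquad \dot x=(1+\Delta(t))e^zu,\qquad y=x,\qquad|\Delta(t)|\le\mu<1. \tag{18}
$$
Fix $R>0$. For a controller and a noise level, define the ultimate bound as $\limsup_{t\to\infty}\sup|z(t)|$. The supremum is over all runs with $\|\chi(0)\|\le R$, and finite escape counts as an infinite bound.

**Proposition 1.** For (18), the infimum of this ultimate bound over all controllers and positive noise levels is $N=\operatorname{artanh}\mu$. ◇

*Proof.* Fix a controller and a time $T$ with $2Ne^{-T}\le R$. Run the loop from the origin, without noise, with $\Delta(t)=\tanh(Ne^{t-T})$ on $[0,T]$. Put $z'=z+2Ne^{t-T}$. Then $\dot z'=z'+x$ and
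$$
(1+\Delta)e^z=(1-\Delta)e^{z'}.
$$
Thus $(z',x)$ is a closed-loop run with uncertainty $-\Delta$. Since $z'(T)-z(T)=2N$, one of the two runs has internal state of magnitude at least $N$ at time $T$. This proves the lower bound.

For the upper bound, use the inner loop with $d_k=1$ in idle frames, so that always $|d_k|=1$. On $[t_{k+1},t_{k+2})$, put
$$
\zeta=\ln|g_k|-\tfrac12\ln(1-\mu^2).
$$
Since $\ln(1\pm\mu)=\frac12\ln(1-\mu^2)\pm N$, formula (12) gives $|\zeta-z|\le N+O(\tau)$ while $\chi\in\Omega$.

Fix $\ell>0$. Set $v=0$ before $t_1$, and afterwards
$$
v=-(\ell+1)^2\zeta-(2\ell+1)\tilde y .
$$
The closed loop is a linear system with a double pole at $-\ell$. Its inputs are $\zeta-z$, taken as zero before $t_1$, and a remainder to which (16) applies by (7). The transfer function from $\zeta-z$ to $z$ is $-(\ell+1)^2/(s+\ell)^2$, whose impulse response has $L^1$ norm $(1+1/\ell)^2$.

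Choose $\Omega$ to contain the unit neighborhood of all trajectories of this linear system with $\|\chi(0)\|\le R$, $|\zeta-z|\le N+1$ and zero remainder. Saturate $v$ at a level $\bar v$ that is inactive on $\Omega$ under this error bound. For small $\tau$, (16) keeps $\chi$ in $\Omega$, and the ultimate bound is at most $(1+1/\ell)^2N+O(\tau)$. Let $\tau\to0$ and then $\ell\to\infty$. ∎

For $\mu=0$, the same construction stabilizes (18) semi-globally. For every $\mu>0$, Proposition 1 rules out even local stabilization in the sense of Definition 1.

## V. Conclusions

For systems in normal form satisfying the relative gain bound $\mu<1$, output feedback can correct the gain without cancelling the drift. This holds under arbitrarily fast gain variation and when the nominal gain depends on an unmeasured state. In the worst case, the price is an input that nearly vanishes at times and an error of order $\delta^{1/(r+1)}$ under noise. In return, the information that the drift carries about the internal state is retained, and minimum phase is no longer required.

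The stabilization obtained is practical, and the construction uses the fact that the uncertain gain has no memory. Unmodeled actuator dynamics are not covered. It also remains open to characterize semi-global stabilizability for each individual $z$-dependent nominal gain, where, as in Proposition 1, the gain acts as a sensor of limited accuracy.
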